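# THE SECOND-ORDER TERM IN THE ERROR OF THE SEMIDEFINITE BOUND FOR QUADRATIC FORMS ON A DISCRETE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-diagonal real quadratic form $Q$ in $n$ variables, let $Q_*$ be the minimum of $Q$ on $\{-1,1\}^n$ and $Q_+$ its standard semidefinite lower bound. Let $\rho_n$ be the infimum of $(\operatorname{tr}(Q)-Q_*)/(\operatorname{tr}(Q)-Q_+)$, so that $1/\rho_n$ is the Grothendieck constant of the complete graph. We prove that $1/\rho_n\le \ln n-5\ln\ln n+O(1)$ as $n\to\infty$. The best earlier bound, due to Wu and Yang, was $\ln n-\ln\ln n+O(1)$. Their lower bound shows that the coefficient 5 is exact, so $1/\rho_n$ is now determined to within $\ln\ln\ln n+O(1)$. We obtain the same two-term expansion for forms with nonnegative off-diagonal entries. The upper bound is a consequence of an error estimate, valid for large $n$, which also takes $\sum_{i\ne j}|Q_{ij}|$ into account.

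## 1. Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, and write $Q(x)=x^\top Qx$. We are concerned with the accuracy of the usual semidefinite relaxation for minimizing $Q$ on the discrete hypercube. In the notation of Marshall [6], the minimum and its relaxation are

$$Q_*=\min\{Q(x)\mid x\in\{-1,1\}^n\},$$
$$Q_+=\min\{\langle Q,X\rangle\mid X\text{ is PSD},\ X_{11}=\dots=X_{nn}=1\}.$$

Here PSD means positive semidefinite and $\langle Q,X\rangle=\operatorname{tr}(QX)$. Averaging over the hypercube gives the *trivial bound* $Q_*\le \operatorname{tr}(Q)$, so $Q_*$ lies between $Q_+$ and $\operatorname{tr}(Q)$. We use semidefinite duality in the following form.

**1.1 Theorem.** *See* [6, Theorem 1.1]. *There is $y\in\mathbb R^n$ such that $\sum_i y_i=Q_+$ and $Q-\operatorname{Diag}(y)$ is PSD.*

If $Q$ is not diagonal, this PSD matrix is nonzero, so $\operatorname{tr}(Q)>Q_+$. In that case put

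$$\rho(Q):=\frac{\operatorname{tr}(Q)-Q_*}{\operatorname{tr}(Q)-Q_+},\qquad t(Q):=\frac{\sum_{i\ne j}|Q_{ij}|}{n\,(\operatorname{tr}(Q)-Q_+)}.$$

An inequality $\rho(Q)\ge\epsilon$ is the same as an error bound $Q_*\le(1-\epsilon)\operatorname{tr}(Q)+\epsilon Q_+$. Bounds for the maximum follow by changing the sign of $Q$. By [6, Theorems 2.3 and 2.6], $t(Q)\in[\frac1n,\frac{n-1}n]$.

Let $\rho_n$ be the infimum of $\rho(Q)$ over all non-diagonal $Q$. Let $\rho_n'$ be the infimum over those with $Q_{ij}\ge0$ for $i\ne j$. The latter is the weighted MAX-CUT case, where $\rho(Q)$ compares the amounts by which the maximum cut and its relaxation exceed half the total weight.

In [6, Theorem 5.6] Marshall obtains lower bounds of order $n^{-1/3}$ for $\rho_n$ and $\rho_n'$. The correct order is $1/\ln n$. The estimate $1/\rho_n=O(\ln n)$ is due to Nemirovski, Roos and Terlaky [8], Megretski [7], and Charikar and Wirth [4]. The matching estimate is due to Alon, Makarychev, Makarychev and Naor [1], who call $1/\rho_n$ the Grothendieck constant of the complete graph. For MAX-CUT, bounds which depend on the total weight but not on $n$ are analysed by Khot and O'Donnell [5] and by O'Donnell and Wu [9].

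The closest earlier result is that of Wu and Yang [11, Theorem 5.1]:

$$\ln n-5\ln\ln n-\ln\ln\ln n-O(1)\ \le\ \frac1{\rho_n}\ \le\ \ln n-\ln\ln n+O(1).\tag{1}$$

This settles the leading term, and places the coefficient of $-\ln\ln n$ between 1 and 5. We show that it is 5. Throughout the paper,

$$L:=\ln n-5\ln\ln n.$$

Our main result, Theorem 4.1, states that for large $n$ and every non-diagonal $Q$,

$$\rho(Q)\ \ge\ \frac1L+t(Q)-\frac{C\sqrt{t(Q)}}{L}-\frac{C}{L^2}.$$

In particular $1/\rho_n\le \ln n-5\ln\ln n+O(1)$; see Corollary 4.2. In Section 5 we adapt the examples of [11] so that their entries are nonnegative and $t(Q)$ is approximately prescribed. This gives the same two-term expansion for $1/\rho_n'$. It also shows that $t+1/\ln n$ is asymptotically the best lower bound for $\rho(Q)$ over the whole range of $t$; see Theorem 5.2.

The classical rounding [4] takes a random linear image of the semidefinite solution and truncates each coordinate separately. We replace truncation by a projection onto a convex set, so that the random vector itself may move when some coordinates are too large. Projection of a Gaussian vector onto a convex set was used in discrepancy theory by Rothvoss [10]. In our argument the projection matters because it depends on the random vector in a Lipschitz way. Section 3 constructs a truncation error which has very small correlation with every Lipschitz function, and Section 4 combines these two facts.

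The letter $C$ denotes a positive absolute constant, which may change between occurrences. Constants in $O(\cdot)$ are absolute, and "large" means larger than an absolute constant. The Euclidean norm is $\|\cdot\|$.

## 2. Elementary reductions

**2.1 Lemma.** *For $Q$ non-diagonal, there are a PSD matrix $B$ with $\operatorname{tr}(B)=1$ and an $n\times n$ matrix $V$ whose rows $v_1,\dots,v_n$ are unit vectors, such that*

$$BV=0,\qquad \rho(Q)=1-B_*,\qquad t(Q)=\frac1n\sum_{i\ne j}|B_{ij}|.$$

*Proof.* With $y$ as in Theorem 1.1, take $B=(Q-\operatorname{Diag}(y))/(\operatorname{tr}(Q)-Q_+)$. The assertions about the trace, $\rho(Q)$ and $t(Q)$ are immediate. Factor a matrix $X$ attaining $Q_+$ as $VV^\top$. Then $\operatorname{tr}(V^\top BV)=\langle B,X\rangle=0$. Since $B$ is PSD, $BV=0$. $\square$

If $x\in[-1,1]^n$, then choosing independent signs with means $x_i$ gives

$$B_*\le B(x)+\sum_iB_{ii}(1-x_i^2).\tag{2}$$

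The next lemma allows us to remove, from the sum in (2), most of the contribution of a summand of $B$ of small rank. The argument is of Beck–Fiala type [3]. The idea of retaining near independence while preserving a few linear constraints is developed by Bansal in [2].

**2.2 Lemma.** *Let $B=H+R$ with $H,R$ PSD. Let $0<\eta\le1$ and $b>0$, and put $S=\{i\mid B_{ii}\le b\}$. Define $c_i=(1+\eta)R_{ii}$ for $i\in S$ and $c_i=B_{ii}$ for $i\notin S$. Then for every $f\in[-1,1]^n$,*

$$B_*\le B(f)+\sum_ic_i(1-f_i^2)+\frac{2b\operatorname{rank}(H)}\eta.$$

*Proof.* Put $\Phi(x)=B(x)+\sum_ic_i(1-x_i^2)$. Among the minimizers of $\Phi$ on $[-1,1]^n$, choose $x$ for which $F=\{i\mid |x_i|<1\}$ has the fewest elements. Every nonzero $u$ supported on $F$ satisfies

$$B(u)>\sum_ic_iu_i^2.\tag{3}$$

Otherwise $\Phi$ would be concave on the segment $(x+\mathbb Ru)\cap[-1,1]^n$, and one of its endpoints would be a minimizer with smaller $F$. Taking $u$ to be a coordinate vector in (3) shows that $F\subseteq S$.

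Let $U$ be the space of vectors $u$ supported on $F$ with $Hu=0$. Then $\dim U\ge|F|-\operatorname{rank}(H)$. For $i,j\in F$, write $R_{ij}=\sqrt{R_{ii}R_{jj}}\,Y_{ij}$, where $Y$ is PSD with unit diagonal. For $0\ne u\in U$ and $\tilde u=(\sqrt{R_{ii}}\,u_i)_{i\in F}$, inequality (3) reads

$$Y(\tilde u)>(1+\eta)\|\tilde u\|^2.$$

Thus $u\mapsto\tilde u$ is injective on $U$, and $Y$ has at least $\dim U$ eigenvalues greater than $1+\eta$. Since $\operatorname{tr}(Y)=|F|$, we get $(1+\eta)(|F|-\operatorname{rank}(H))\le|F|$. Hence $|F|\le2\operatorname{rank}(H)/\eta$.

Finally, (2) gives $B_*\le B(x)+b|F|\le\Phi(x)+b|F|\le\Phi(f)+b|F|$. $\square$

We now fix the parameters. Let $n$ be large, and take $B,V$ from Lemma 2.1. Split the spectral decomposition of $B$ as $B=H+R$, where $H$ contains the eigenvalues greater than $\theta:=L^6/n$. Then

$$HV=0,\qquad \operatorname{rank}(H)\le n/L^6,\qquad R(x)\le\theta\|x\|^2\ \text{ for all }x.$$

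Define $S$ and $c_i$ as in Lemma 2.2, with $\eta=L^{-2}$ and $b=L^2/n$. Put

$$c:=\sum_ic_i,\qquad \nu:=\frac1{\sqrt n}\sum_i\sqrt{H_{ii}}.$$

Since $\operatorname{tr}(B)=1$, we have $0\le c\le2$ and $0\le\nu\le1$.

**2.3 Lemma.** *With this notation, for large $n$:*

(a) $\rho(Q)\ge1-c+\sum_ic_if_i^2-B(f)-2L^{-2}$ *for all $f\in[-1,1]^n$.*

(b) $1-c\ge\nu^2-2\nu L^{-1}-L^{-2}$.

(c) $t(Q)\le\nu^2+L^{-2}$.

*Proof.* (a) This is Lemma 2.2 combined with $\rho(Q)=1-B_*$.

(b) Put $\tau=\sum_{i\in S}H_{ii}$. Then $c=1-\tau+\eta\sum_{i\in S}R_{ii}\le1-\tau+L^{-2}$. At most $n/L^2$ indices lie outside $S$. The Cauchy–Schwarz inequality, applied separately on $S$ and on its complement, gives $\nu\le\sqrt\tau+L^{-1}$. Therefore $\tau\ge\max\{0,\nu-L^{-1}\}^2\ge\nu^2-2\nu L^{-1}$.

(c) Since $|H_{ij}|\le\sqrt{H_{ii}H_{jj}}$, we have $\frac1n\sum_{i,j}|H_{ij}|\le\nu^2$. Also $\frac1n\sum_{i,j}|R_{ij}|\le\operatorname{tr}(R^2)^{1/2}\le\sqrt\theta\le L^{-2}$ for large $n$. $\square$

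## 3. A truncation estimate

Truncating a standard normal variable $G$ at a level $m$ produces the error $\max\{0,G-m\}$, which has positive mean. We make the mean zero by also moving values slightly below $m$ up to $m$.

**3.1 Lemma.** *For $m\ge2$ there is a unique $r(m)\in(m-\frac2m,m)$ such that the function*

$$\phi_m(x):=(x-m)\mathbf 1_{\{x>r(m)\}}$$

*satisfies $\mathbb E\,\phi_m(G)=0$. Moreover,*

$$\omega(m):=\mathbb E\,\phi_m(G)^2\le6m^{-3}e^{-m^2/2},$$

*and $|\mathbb E\,\phi_m(G)F(G)|\le\Lambda\,\omega(m)$ for every $\Lambda$-Lipschitz function $F:\mathbb R\to\mathbb R$.*

*Proof.* For $r\le m$,

$$\mathbb E\,(G-m)\mathbf 1_{\{G>r\}}=\frac{e^{-m^2/2}}{\sqrt{2\pi}}\int_{r-m}^\infty y\,e^{-my-y^2/2}\,dy.$$

The integral is strictly increasing in $r\le m$. Its part over $[0,\infty)$ lies in $(0,m^{-2}]$. On $[-2/m,0]$ the exponential is at least 1, so the integral over that interval is at most $-2m^{-2}$. This gives a unique zero $r(m)$ in the stated interval, and it depends continuously on $m$. Next,

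$$\omega(m)\le\frac{e^{-m^2/2}}{\sqrt{2\pi}}\int_{-2/m}^\infty y^2e^{-my}\,dy=\frac{2e^2}{\sqrt{2\pi}}\,m^{-3}e^{-m^2/2},$$

and $2e^2/\sqrt{2\pi}<6$. Finally, since $\phi_m(G)$ has mean zero,

$$|\mathbb E\,\phi_m(G)F(G)|=|\mathbb E\,\phi_m(G)(F(G)-F(m))|\le\Lambda\,\mathbb E\,|\phi_m(G)|\,|G-m|=\Lambda\,\omega(m).\quad\square$$

Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^n$. The random vector used in our rounding is

$$g:=\tfrac12\,\varepsilon+\tfrac{\sqrt3}2\,\gamma.\tag{4}$$

It has mean zero and covariance $I$. For $M>0$ define a norm on $\mathbb R^n$ by

$$\|u\|_{(M)}^2:=\sum_{j=1}^n\Big(1+\frac{M^4}j\Big)^2u_j^2.$$

A function which is Lipschitz for this norm may vary rapidly in the first few coordinates. The signs in (4) compensate for this, because they make the tails of $g$ lighter than Gaussian in those directions.

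**3.2 Theorem.** *Let $M\ge20$ and let $v\in\mathbb R^n$ be a unit vector. There is a random variable $\psi$, which is a function of $(\varepsilon,\gamma)$, with the following properties.*

(a) $|\langle v,g\rangle-\psi|\le M$.

(b) $\mathbb E\,\psi^2\le Ce^{-M^2/2}$.

(c) *If $F:\mathbb R^n\to\mathbb R$ is $\Lambda$-Lipschitz for $\|\cdot\|_{(M)}$, then*

$$|\mathbb E\,\psi F(g)|\le C\Lambda M^{-3}e^{-M^2/2}+Ce^{-3M^2/5}\big(\mathbb E\,F(g)^2\big)^{1/2}.$$

*Proof.* In this proof $v_j$ denotes the $j$th coordinate of $v$. Let $k$ be the least index with $\sum_{j\le k}v_j^2\ge\frac1{10}$. Put $w=(0,\dots,0,v_k,\dots,v_n)$ and $u=w/\|w\|$. Then

$$\|w\|^2\ge\tfrac9{10},\qquad\|u\|_{(M)}\le1+M^4/k.$$

The variable $G=\langle u,\gamma\rangle$ is standard normal and independent of $g':=g-\frac{\sqrt3}2Gu$. We have $\langle v,g\rangle=Z+\kappa G$, where

$$\kappa=\tfrac{\sqrt3}2\|w\|,\qquad Z=\langle v,g'\rangle=\tfrac12\langle v,\varepsilon\rangle+\tfrac{\sqrt3}2\langle v-w,\gamma\rangle.$$

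Here $\frac23\le\kappa^2\le\frac34$. For every real $s$,

$$\mathbb E\,e^{sZ}=e^{(3/4-\kappa^2)s^2/2}\prod_j\cosh(sv_j/2)\le e^{(1-\kappa^2)s^2/2}\le e^{s^2/6}.\tag{5}$$

Hence $\mathbb P(|Z|>x)\le2e^{-3x^2/2}$ for $x>0$.

Let $\mathcal A$ be the event $|Z|\le0.9M$. Outside $\mathcal A$, set $\psi=\langle v,g\rangle$, so that (a) holds there. Integrating the tail bound and using $\frac32(0.9)^2>\frac65$, we obtain

$$\mathbb E\,\psi^2\mathbf 1_{\mathcal A^c}=\mathbb E\,(Z^2+\kappa^2)\mathbf 1_{\mathcal A^c}\le Ce^{-6M^2/5}.\tag{6}$$

On $\mathcal A$, the numbers $m_\pm=(M\mp Z)/\kappa$ are at least $M/10\ge2$. There we set

$$\psi=\kappa\,\phi_{m_+}(G)-\kappa\,\phi_{m_-}(-G).$$

The events $G>r(m_+)$ and $-G>r(m_-)$ are disjoint, since $r(m_\pm)>0$. On them, $Z+\kappa G-\psi$ equals $M$ and $-M$ respectively. If neither occurs, then $\psi=0$ and $-m_-\le G\le m_+$, so $|Z+\kappa G|\le M$. This proves (a).

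Put $Y=\omega(m_+)+\omega(m_-)$ on $\mathcal A$ and $Y=0$ elsewhere. For fixed $g'$, the function $x\mapsto F(g'+\frac{\sqrt3}2xu)$ has Lipschitz constant at most $\Lambda(1+M^4/k)$. Conditioning on $g'$ and applying Lemma 3.1 gives

$$\mathbb E\,\psi^2\mathbf 1_{\mathcal A}\le\mathbb E\,Y,\qquad|\mathbb E\,\psi F(g)\mathbf 1_{\mathcal A}|\le\Lambda(1+M^4/k)\,\mathbb E\,Y.$$

In view of (6) and the Cauchy–Schwarz inequality, both (b) and (c) will follow from

$$(1+M^4/k)\,\mathbb E\,Y\le CM^{-3}e^{-M^2/2}.\tag{7}$$

To prove (7), use $(m_\pm-\kappa M)^2\ge0$ to get

$$e^{-m_\pm^2/2}\le\exp\big(\tfrac12\kappa^2M^2-M^2\pm MZ\big).$$

Write $x_j=Mv_j/2$. Lemma 3.1 and the equality in (5) now give

$$\mathbb E\,Y\le CM^{-3}e^{-5M^2/8}\prod_j\cosh x_j.$$

There is an absolute $\alpha>0$ such that

$$\ln\cosh x\le\frac{x^2}2-\frac{\alpha x^4}{1+x^2}\qquad(x\in\mathbb R).$$

Indeed, $(x^2/2-\ln\cosh x)(1+x^2)/x^4$ is positive and continuous on $(0,\infty)$, with limits $\frac1{12}$ at 0 and $\frac12$ at infinity.

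We have $\sum_jx_j^2=M^2/4$, and $a:=\sum_{j\le k}x_j^2$ lies between $M^2/40$ and $M^2/4$. By the Cauchy–Schwarz inequality,

$$\sum_{j\le k}\frac{x_j^4}{1+x_j^2}\ge\frac{a^2}{k+a}\ge\frac q{1600},\qquad\text{where } q:=\frac{M^4}{k+M^2}.$$

Thus $\mathbb E\,Y\le CM^{-3}e^{-M^2/2}e^{-\alpha q/1600}$. If $k\ge M^2$ then $M^4/k\le2q$, and if $k<M^2$ then $M^4/k\le M^4\le4q^2$. Since $(1+2q+4q^2)e^{-\alpha q/1600}$ is bounded for $q\ge0$, this proves (7). $\square$

## 4. An error bound involving $n$ and $\sum_{i\ne j}|Q_{ij}|$

**4.1 Theorem.** *There is an absolute constant $C$ such that, for large $n$ and every non-diagonal real symmetric $n\times n$ matrix $Q$,*

$$\frac{\operatorname{tr}(Q)-Q_*}{\operatorname{tr}(Q)-Q_+}\ \ge\ \frac1L+t-\frac{C\sqrt t}L-\frac C{L^2}.$$

*Here $L=\ln n-5\ln\ln n$ and $t=t(Q)$.*

*Proof.* We use the notation of Lemma 2.3, and put $M=\sqrt L$. The choice of $L$ ensures that, for large $n$,

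$$M^{-10}e^{-M^2}=\frac{(\ln n)^5}{L^5\,n}\le\frac2n.\tag{8}$$

The matrix $D=V^\top\operatorname{Diag}(c_1,\dots,c_n)V$ is PSD, with trace $c\le2$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $D$ is diagonal with non-increasing entries. Then $D_{jj}\le2/j$, so the matrix $A:=I+L^2D$ satisfies

$$\|Au\|\le2\|u\|_{(M)}\qquad(u\in\mathbb R^n).\tag{9}$$

Let $W$ be the diagonal matrix with entries $W_{ii}=\theta+Lc_i>0$. Its trace is at most $L^6+2L\le2L^6$.

*Step 1. A convex program.* Consider the closed convex set

$$K=\{(z,h)\in\mathbb R^n\times\mathbb R^n\mid Vz-h\in[-M,M]^n\}.$$

For $g\in\mathbb R^n$, let $J(g)$ be the minimum on $K$ of

$$
\begin{aligned}
J_g(z,h)&:=L^{-2}\|z-g\|^2-2\langle Dg,z-g\rangle+W(h)+H(h)\\
&=L^{-2}\|z-Ag\|^2+W(h)+H(h)-L^2\|Dg\|^2.
\end{aligned}\tag{10}
$$

By the second expression, there is a unique minimizer $(z(g),h(g))$. It is the point of $K$ nearest to $(Ag,0)$ in the Euclidean norm whose square is $L^{-2}\|z\|^2+W(h)+H(h)$.

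Write $z=z(g)$, $h=h(g)$, $y=Vz-h$ and $a=Vg$. Since $BV=0$,

$$B(y)=B(h)\le H(h)+\theta\|h\|^2.$$

Using $y_i^2\ge2a_iy_i-a_i^2$, and then $2a_ih_i\le L^{-1}a_i^2+Lh_i^2$, we get

$$
\begin{aligned}
\sum_ic_iy_i^2&\ge D(g)+2\langle Dg,z-g\rangle-2\sum_ic_ia_ih_i\\
&\ge(1-L^{-1})D(g)+2\langle Dg,z-g\rangle-L\sum_ic_ih_i^2.
\end{aligned}
$$

Consequently $\sum_ic_iy_i^2-B(y)\ge(1-L^{-1})D(g)-J(g)$. Lemma 2.3(a), with $f=y/M$, shows that for every $g\in\mathbb R^n$,

$$\rho(Q)\ge1-c+\frac{(1-L^{-1})D(g)-J(g)}L-\frac2{L^2}.\tag{11}$$

*Step 2. Dependence on $g$.* Put $\lambda(g)=Hh(g)$. Since $H$ is PSD, $|(Hx)_i|^2\le H_{ii}H(x)$ for all $x$. The nearest-point map onto a closed convex set does not increase distances, so

$$H\big(h(g)-h(\tilde g)\big)\le L^{-2}\|A(g-\tilde g)\|^2$$

for all $g,\tilde g\in\mathbb R^n$. Together with (9), this gives

$$|\lambda_i(g)-\lambda_i(\tilde g)|\le2M^{-2}\sqrt{H_{ii}}\,\|g-\tilde g\|_{(M)}.\tag{12}$$

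We also need a rough bound on the size of $\lambda_i$. The point $(g,Vg)$ lies in $K$, and $HV=0$. Hence (10) yields

$$H(h(g))-L^2\|Dg\|^2\le J(g)\le W(Vg).$$

From now on $g$ is the random vector (4). The last display shows that $J(g)$ is integrable. Since the rows of $V$ are unit vectors, it also gives $\mathbb E\,H(h(g))\le\operatorname{tr}(W)+L^2\operatorname{tr}(D^2)\le3L^6$. Therefore

$$\mathbb E\,\lambda_i(g)^2\le3L^6H_{ii}.\tag{13}$$

*Step 3. The mean of $J(g)$.* Apply Theorem 3.2 to each row $v_i$ of $V$, obtaining $\psi=(\psi_1,\dots,\psi_n)$. By part (a) of that theorem, $(g,\psi)\in K$.

Write $J_g(z,h)=J_g^0(z,h)+H(h)$. The function $J_g^0$ is convex, and $J_g^0(g,\psi)=W(\psi)$. Let $(z,h)$ be the minimizer of $J_g$. Comparing it with $(1-s)(z,h)+s(g,\psi)\in K$, where $0<s\le1$, we find

$$0\le s\big(W(\psi)-J_g^0(z,h)\big)+2s\langle Hh,\psi-h\rangle+s^2H(\psi-h).$$

Divide by $s$ and let $s\to0$. The result is

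$$J(g)+H(h)\le W(\psi)+2\langle\lambda(g),\psi\rangle.\tag{14}$$

Since $W$ is diagonal, Theorem 3.2(b) gives $\mathbb E\,W(\psi)\le CL^6e^{-L/2}\le L^{-1}$ for large $n$. By Theorem 3.2(c), (12) and (13),

$$
\begin{aligned}
|\mathbb E\,\psi_i\lambda_i(g)|&\le C\sqrt{H_{ii}}\,\big(M^{-5}e^{-M^2/2}+M^6e^{-3M^2/5}\big)\\
&\le C\sqrt{H_{ii}}\,M^{-5}e^{-M^2/2}\le C\sqrt{H_{ii}/n},
\end{aligned}
$$

where the last inequality is (8). Summing over $i$, and using $H(h)\ge0$ in (14), we obtain

$$\mathbb E\,J(g)\le L^{-1}+C\nu.\tag{15}$$

*Step 4. Conclusion.* Take expectations in (11). Since $\mathbb E\,D(g)=c\le2$, inequality (15) gives

$$\rho(Q)\ge\frac1L+\Big(1-\frac1L\Big)(1-c)-\frac{C\nu}L-\frac5{L^2}.$$

By Lemma 2.3(b) and $\nu\le1$, there is an absolute constant $C_1>0$ such that

$$\rho(Q)\ge\frac1L+\nu^2-\frac{C_1\nu}L-\frac6{L^2}.$$

By Lemma 2.3(c), we can write $\sqrt{\nu^2+L^{-2}}=\sqrt t+\xi$ with $\xi\ge0$. Then $\nu^2\ge t+\xi^2-L^{-2}$ and $\nu\le\sqrt t+\xi$. Since $\xi^2-C_1\xi/L\ge-C_1^2/(4L^2)$, we conclude that

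$$\rho(Q)\ge\frac1L+t-\frac{C_1\sqrt t}L-\frac{7+C_1^2/4}{L^2}.\quad\square$$

**4.2 Corollary.** *For large $n$ and $Q$ non-diagonal,*

(a) $\displaystyle\rho(Q)\ge\frac1{\ln n-5\ln\ln n+C}$,

(b) $\displaystyle\rho(Q)\ge\Big(1-\frac C{\sqrt L}\Big)\Big(t(Q)+\frac1L\Big)$.

*Proof.* For (a), use $t-C\sqrt t/L\ge-C^2/(4L^2)$ in Theorem 4.1. This gives $\rho(Q)\ge L^{-1}-C'L^{-2}$ with $C'$ absolute, and the right side is at least $1/(L+2C')$ when $L\ge2C'$. For (b), use $2\sqrt{t/L}\le t+1/L$ in Theorem 4.1. $\square$

The inequality $\rho(Q)\ge t(Q)$ is elementary; see [11, (4.1)]. The bounds for extreme skewness in [6, Corollary 5.5] are at most $\frac n{n-1}t(Q)$. Part (b) shows that, up to a factor tending to 1, the bound $t(Q)$ and the logarithmic bound can be added.

## 5. Limits to improvement on the trivial bound

The examples below follow the construction of Wu and Yang [11, Section 5.1]. One covers a sphere by caps, penalizes the orthogonal complement of the linear functions, and repeats each variable many times. See [1] and [5] for earlier examples of this kind. We add a multiple of $(\sum x_i)^2$, in order to make the entries nonnegative and to adjust $t(Q)$. This requires control of the individual entries, so we give the full argument.

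**5.1 Lemma.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $N$ be a large real number, $d=\lceil N^4\rceil$ and $p=\alpha_0N^{-1}e^{-N^2/2}$. There are vectors $a_1,\dots,a_m\in\mathbb R^d$ of length $\sqrt d$, with sum zero and $m\le100\,d\ln N/p$, such that for every unit vector $z$:*

(a) $\frac1m\sum_j\langle a_j,z\rangle^2\le1+N^{-2}$.

(b) $\langle a_j,z\rangle\ge N$ *for at least $pm/4$ indices $j$.*

*Proof.* Let $a$ be uniform on the sphere of radius $\sqrt d$. The density of $\langle a,z\rangle$ is $(1-x^2/d)^{(d-3)/2}$ times a constant which tends to $(2\pi)^{-1/2}$. For $x\in[N+\frac1N,N+\frac2N]$ and large $N$,

$$(1-x^2/d)^{(d-3)/2}\ge\exp\Big(-\frac{x^2}2-\frac{x^4}{2d}\Big)\ge e^{-4}e^{-N^2/2}.$$

So $\mathbb P(\langle a,z\rangle\ge N+\frac1N)\ge p$ for a suitable $\alpha_0$.

Take $\ell=\lceil40\,d\ln N/p\rceil$ independent copies $a_1,\dots,a_\ell$ of $a$. For fixed $z$, Chernoff's inequality shows that at least $p\ell/2$ of them satisfy $\langle a_j,z\rangle\ge N+\frac1N$, except with probability at most $e^{-p\ell/8}\le N^{-5d}$.

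The unit sphere has a $1/(N\sqrt d)$-net with at most $(1+2N\sqrt d)^d\le N^{4d}$ points. Passing to the nearest net point changes each inner product by at most $1/N$. Thus, with probability at least $1-N^{-d}$, every unit vector $z$ has $\langle a_j,z\rangle\ge N$ for at least $p\ell/2$ indices.

The expected squared Frobenius norm of $\frac1\ell\sum_ja_ja_j^\top-I$ is at most $d^2/\ell$. So this norm exceeds $N^{-2}$ with probability at most $N^4d^2/\ell$, which tends to zero. Fix a sample having both properties and adjoin the negatives of its vectors, so that $m=2\ell$. $\square$

**5.2 Theorem.** *For large $n$ and each $t_0\in[0,1]$, there is a non-diagonal symmetric $n\times n$ matrix $Q$ with nonnegative entries such that*

$$|t(Q)-t_0|\le\frac C{L^2},\qquad\rho(Q)\le t_0+\frac1{L-\ln\ln\ln n-C}.$$

*Proof.* Apply Lemma 5.1 with $N^2=L-\ln\ln\ln n$, and put $\mu=4/p$. Since $e^{N^2}=n/((\ln n)^5\ln\ln n)$,

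$$m\le m\mu\le CN^6e^{N^2}\ln N\le Cn/L^2.$$

Put $k=\lfloor n/m\rfloor$, $n'=mk$ and $\delta=\mu/k$. Then $n'/n=1-O(L^{-2})$ and $\delta=O(L^{-2})$.

Divide the first $n'$ variables into $m$ blocks of size $k$, and let $f=f(x)\in\mathbb R^m$ be the vector of block averages. Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $\{(\langle a_j,z\rangle)_j\mid z\in\mathbb R^d\}$. Define

$$Q_0(x)=\frac{\mu\|f-Pf\|^2-\|Pf\|^2}m,\qquad Q_1(x)=\frac{(x_1+\dots+x_{n'})^2}{n'},$$

$$Q=(1-u)Q_0+uQ_1,\qquad u=\max\{t_0,\delta\}\in[0,1].$$

The matrix $\mu(I-P)-P$ has operator norm at most $\mu$. So every entry of $Q_0$ has absolute value at most $\mu/(mk^2)=\delta/n'$. It follows that the entries of $Q$ are nonnegative, and that

$$\operatorname{tr}(Q)=t_0+O(L^{-2}),\qquad\frac1n\sum_{i\ne j}|Q_{ij}|=t_0+O(L^{-2}).\tag{16}$$

We claim that $Q_+=-(1-u)$. The form $Q_1$ is PSD, and $Q_0(x)\ge-\|f\|^2/m\ge-\frac1{n'}\sum_{i\le n'}x_i^2$ for all real $x$. This gives $Q_+\ge-(1-u)$.

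For the reverse inequality, assign the unit vector $a_j/\sqrt d$ to each index in block $j$, and any unit vector of $\mathbb R^d$ to the remaining indices. Their Gram matrix is $X=\sum_{r=1}^dx^{(r)}(x^{(r)})^\top$, where $x^{(r)}$ lists the $r$th coordinates of these vectors. Each $f(x^{(r)})$ lies in the range of $P$ and has coordinate sum zero. Hence

$$\langle Q_0,X\rangle=-\frac1{md}\sum_j\|a_j\|^2=-1,\qquad\langle Q_1,X\rangle=0.$$

This proves the claim. By (16), $\operatorname{tr}(Q)-Q_+=1+O(L^{-2})$. In particular $Q$ is not diagonal, and $t(Q)=t_0+O(L^{-2})$.

Now let $x\in\{-1,1\}^n$, so that $f\in[-1,1]^m$. Write $Pf=(\langle a_j,z\rangle)_j$, and put $\xi=\max\{0,N\|z\|-1\}$ and $\zeta=N^{-2}+N^{-4}$. The two parts of Lemma 5.1 give

$$\frac{\|Pf\|^2}m\le\zeta(1+\xi)^2,\qquad\frac{\mu\|f-Pf\|^2}m\ge\xi^2.$$

Therefore

$$-Q_0(x)\le\zeta(1+\xi)^2-\xi^2\le\frac\zeta{1-\zeta}=N^{-2}+O(L^{-2}).$$

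Since $Q_1(x)\ge0$, the same bound holds for $-Q_*$. Using (16) again, we get $\rho(Q)\le t_0+N^{-2}+O(L^{-2})\le t_0+1/(N^2-C)$. $\square$

Thus Corollary 4.2(b) is sharp to within a factor $1+o(1)$, uniformly over the range of $t$. Taking $t_0=0$ and using Corollary 4.2(a), we obtain the following strengthening of both parts of [6, Theorem 5.6].

**5.3 Corollary.** *For large $n$,*

$$\ln n-5\ln\ln n-\ln\ln\ln n-C\ \le\ \frac1{\rho_n'}\ \le\ \frac1{\rho_n}\ \le\ \ln n-5\ln\ln n+C.$$

*In particular,*

$$\lim_{n\to\infty}\frac{\ln n-1/\rho_n}{\ln\ln n}=\lim_{n\to\infty}\frac{\ln n-1/\rho'_n}{\ln\ln n}=5.$$

The term $\ln\ln\ln n$ comes from the factor $\ln N$ in Lemma 5.1, which pays for the union bound over the net. We do not know whether it is necessary.

**5.4 Question.** Is $1/\rho_n-\ln n+5\ln\ln n$ bounded as $n\to\infty$?

## 6. Conclusion

The new estimate is Theorem 4.1. It lowers the upper bound in (1) by $4\ln\ln n-O(1)$, and so determines the second term of the Grothendieck constant of the complete graph. The lower bound for $1/\rho_n$ in Corollary 5.3 is due to Wu and Yang. Theorem 5.2 extends their examples to nonnegative entries and to approximately prescribed $t(Q)$. The bounds for $1/\rho_n$ and $1/\rho_n'$ still differ by $\ln\ln\ln n+O(1)$. All of these estimates are for large $n$, and we have not made the absolute constants explicit.
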